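# The Optimal Constant in Statistical Compressed Sensing of Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is drawn from a mixture of $J$ Gaussians and observed through $M$ Gaussian linear measurements. The decoder knows the mixture but not the component that produced the signal. We study the smallest constant $C$ such that, for every mixture, the mean square error is at most $C$ times the $k$-term linear approximation error of an oracle that knows the component. This constant was known for $J=1$. We determine its exact limit when $k/M$ tends to a value below one and $(\log J)/M$ converges. The limit has an explicit variational expression, and it lies between $1$ and $1.23$ times the limit of $\frac{M}{M-k}J^{2/(M-k)}$. Nothing is assumed about the dimension, the weights, the means, the eigenvalue decay or the separation of the components. The constant is attained by a weighted average of $J$ linear filters, and no sensing matrix chosen without knowledge of the mixture does better. At every finite size with $M\ge k+16$, a piecewise linear decoder achieves $11\frac{M}{M-k}J^{2/(M-k)}$.

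## I. Introduction

In compressed sensing, a signal $x\in\mathbb R^N$ has to be recovered from $M\ll N$ linear measurements $y=\Phi x$. The usual guarantee is *instance optimality*: the reconstruction error is at most a constant times the error of the best $k$-term approximation [2].

Yu and Sapiro [1] asked for this guarantee on average over a signal distribution, and called the problem *statistical compressed sensing* (SCS). Their signals follow a Gaussian mixture model (GMM). A label $U\in\{1,\dots,J\}$ is drawn with probabilities $\pi_j$, and then $x\sim\mathcal N(\mu_U,\Sigma_U)$. Let $\sigma_{k,j}^2$ be the sum of all but the $k$ largest eigenvalues of $\Sigma_j$. The benchmark
$$\sigma_k^2=\sum_j\pi_j\sigma_{k,j}^2$$
is the mean square error (MSE) of an oracle that is told $U$ and keeps the $k$ leading principal components.

The main theorem of [1] is instance optimality for $J=1$ with $O(k)$ random measurements. Its constant grows like $\sqrt k$ in the $\ell_1$ norm. In MSE it is at least $4$, depends on the covariance, and is evaluated numerically. The case $J=1$ has since been settled. Its MSE is the trace error of a Nyström approximation, for which the analysis of Halko, Martinsson and Tropp [3] gives the constant $(M-1)/(M-k-1)$. Epperly and Webber [4, Theorem 3.6] showed that this is the best constant valid in all dimensions.

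For mixtures, the bounds of [1] apply only once the correct component has been selected, and that selection is studied by simulation. Renna et al. [5] proved that $k+1$ measurements suffice when $\sigma_k=0$. Results on unions of subspaces [6], [7] give stable recovery from $O(k+\log J)$ measurements. Covering bounds for general priors [8] and capacity lower bounds for sparse vectors [9] likewise hold up to constant factors. Exact asymptotics are known for priors with independent identically distributed entries [10], [11]. To our knowledge, the best instance optimality constant for mixtures has not been determined.

This paper determines it. Let $C(M,k,J)$ be the best MSE constant valid for all GMMs with at most $J$ components, and let
$$M\to\infty,\qquad k/M\to\kappa\in[0,1),\qquad (\log J)/M\to R\in[0,\infty).\tag{1}$$
For $0<c<1\le\theta$ put
$$\varphi(\theta,c)=c+\frac c\theta-2-\log c,\qquad b(\theta,c)=1-c+\log\theta+\max\{\varphi(\theta,c),0\}.$$
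Our main result, Theorem 5, is that $C(M,k,J)\to C_\infty(\kappa,R)$, where
$$\frac1{C_\infty(\kappa,R)}=\sup_{0<c<1\le\theta}\ \frac{1-c+\log\theta-\kappa\,b(\theta,c)-2R}{\theta-c}.\tag{2}$$
In particular, a mixture of $e^{o(M)}$ arbitrary Gaussians has the same limiting constant as a single Gaussian. The exact value is asymptotic, and the upper bounds concern Gaussian matrices.

Section II proves the upper bounds, first at finite size and then with the sharp constant. Section III constructs mixtures that attain this constant, and shows that no other matrix independent of the mixture improves on it.

## II. Performance Bounds for Gaussian Mixture Models

Unless stated otherwise, $\Phi$ has independent $\mathcal N(0,1)$ entries and is independent of $(U,x)$. Vector norms are Euclidean and logarithms are natural. Mutual information is written $\mathcal I$, and $Z$ denotes an independent standard Gaussian vector. Covariances may be singular.

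### A. Optimal Decoder

The MSE is minimized by the conditional mean $\hat x=E[x\mid\Phi,y]$. When the matrices $\Phi\Sigma_j\Phi^T$ are invertible, it is
$$\hat x=\sum_jw_j\hat x_j,\qquad \hat x_j=\mu_j+\Sigma_j\Phi^T(\Phi\Sigma_j\Phi^T)^{-1}(y-\Phi\mu_j),\qquad w_j\propto\pi_jp_j(y),\tag{3}$$
where $p_j$ is the density of $\mathcal N(\Phi\mu_j,\Phi\Sigma_j\Phi^T)$. It uses the same $J$ filters as the decoder of [1], but averages them instead of choosing one. An MSE bound for any other decoder, randomized or not, also holds for $\hat x$.

**Definition 1.** $C(M,k,J)$ is the smallest $C$ such that $E\|x-\hat x\|^2\le C\sigma_k^2$ for every $N$ and every GMM in $\mathbb R^N$ with at most $J$ components.

The function $\varphi(\theta,\cdot)$ decreases on $(0,1/2]$. For every $\theta\ge1$ it is positive at $2/13$ and negative at $1/4$. Let $c_\theta\in(2/13,1/4)$ be its root there, so that $c_1=0.2031\ldots$

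**Proposition 1.** With $\rho=R/(1-\kappa)$,
$$\frac{e^{2\rho}}{1-\kappa}\le C_\infty(\kappa,R)\le1.23\,\frac{e^{2\rho}}{1-\kappa}.$$
The left inequality is an equality if $\kappa=0$ or $R=0$.

*Proof.* The ratio in (2) is at most $(1-\kappa)(1-c+\log\theta-2\rho)/(\theta-c)$, with equality if $\kappa=0$ or $\varphi\le0$. The left inequality follows from $1+\log\theta-2\rho\le\theta e^{-2\rho}$. For the right one, take $c=c_1$ and $\theta=e^{2\rho+c_1}$, and use $e^{c_1}<1.23$. For the equality cases, take $\theta=e^{2R}$ and $c\to0$ when $\kappa=0$, and $(\theta,c)=(1,c_1)$ when $R=0$. ∎

### B. A Finite-Size Bound with a Piecewise Linear Decoder

Let $V_j$ be the affine space through $\mu_j$ spanned by $k$ leading eigenvectors of $\Sigma_j$. We may assume $N>k$. Let $x_0$ minimize $\|y-\Phi v\|$ over $v\in\bigcup_jV_j$.

**Theorem 1.** If $n=M-k\ge16$, then for every fixed $x$,
$$\big(E_\Phi\|x-x_0\|^4\big)^{1/2}\le11\,\frac Mn\,J^{2/n}\min_j\operatorname{dist}(x,V_j)^2.$$
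Consequently $C(M,k,J)\le11\frac{M}{M-k}J^{2/(M-k)}$.

*Proof.* Let $d_j=\operatorname{dist}(x,V_j)$. Fitting on $V_j$ is a linear regression with $k$ Gaussian regressors and independent Gaussian noise of variance $d_j^2$. Its squared residual is therefore $nd_j^2Q_j$ and its squared error is $d_j^2B_j$. Here $nQ_j\sim\chi_n^2$ and $1/B_j\sim\mathrm{Beta}(\frac{n+1}2,\frac k2)$ are independent, with $B_j=1$ if $k=0$. If $V_{j_*}$ is nearest to $x$, comparing residuals gives
$$\|x-x_0\|^2\le d_{j_*}^2Q_{j_*}\max_j B_j/Q_j.$$
By $\Gamma(v+\frac12)\le\sqrt v\,\Gamma(v)$ and Stirling's lower bound,
$$EB_j^{n/2}=\frac{\Gamma(\frac{M+1}2)}{\Gamma(\frac{k+1}2)}\cdot\frac{\Gamma(\frac12)}{\Gamma(\frac{n+1}2)}\le\Big(\frac M2\Big)^{n/2}\Big(\frac{2e}n\Big)^{n/2}.$$
Chernoff's bound gives $P(Q_j\le v)\le(ev)^{n/2}$. By a union bound,
$$\max_jB_j/Q_j=e^2\frac MnJ^{2/n}\,W,\qquad P(W>v)\le v^{-n/2}.$$
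For $n\ge16$ both $EW^4$ and $EQ_{j_*}^4$ are at most $2$. Cauchy–Schwarz and $\sqrt2\,e^2<11$ finish the proof. ∎

The proof also gives a bound with overwhelming probability, since $Q_{j_*}W\le4$ except with probability at most $2e^{-n/7}$.

### C. Sharp Performance Bounds

The sharp bound takes three steps. We prove an inequality for denoising, transfer it to sensing with a weak noisy copy of $x$ as side information, and then remove the side information.

#### 1) From Mutual Information to Denoising Error

Let $\mathrm{mmse}(t)$ and $\mathcal I(t)$ be the minimum MSE and the mutual information for the observation $x+Z/\sqrt t$. We use the identities [13], [14]
$$2\mathcal I'(t)=\mathrm{mmse}(t),\qquad \mathrm{mmse}'(t)=-E\operatorname{Tr}\big(\operatorname{Cov}(x\mid x+Z/\sqrt t)^2\big).\tag{4}$$

The required scalar estimates come first. Fix $\theta\ge1$ and $c=c_\theta$, and put
$$a=1-c,\qquad\omega=1-\frac1\theta,\qquad u=\frac1{\omega+1/c}\in\Big(\frac2{15},\frac14\Big),\qquad q_t=\frac t{u+(1-u)t},$$
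$$\nu=c-\int_0^1(1-q_t)^2dt,\qquad\beta=\int_0^1q_t^2\,\frac{1-t}t\,dt.$$
For $\tau\ge0$, write $z=1/(1+\tau)$ and $r=\min\{1/z,1/u\}$. Define the following functions of $\tau$:
$$A=1-z,\quad F=rA,\quad H=(2-rz)A,\quad\chi=(\beta A^2-\nu FH)_+,\quad g=2\int_0^1\frac{q_t(1-t)\tau}{1+t\tau}dt.$$

**Lemma 1.** We have $\nu>0$. For all $\tau,\tau'\ge0$, with primes denoting values at $\tau'$:

- (i) $\nu(F+F^2/4)\le g$;
- (ii) $\beta(A-A')^2-\nu(F-F')(H-H')\le\chi+\chi'$;
- (iii) $\chi+aA+\log\frac{1+\theta\tau}{1+\tau}\le\min\{a+\log\theta,\ (\theta-c)\tau\}$.

*Proof.* The function $\psi(z)=az-\log(1-\omega z)$ is convex and increasing on $[0,1]$. Let $\psi_0$ and $\psi_1$ be its value and slope at $u$, and let $\ell=\log(1/u)$. Integration gives
$$\nu=c-\frac{u(1-u^2-2u\ell)}{(1-u)^3},\qquad\beta=\frac{(1+u)\ell-2(1-u)}{(1-u)^3}.$$
The relations $1-\omega u=u/c$ and $\varphi(\theta,c)=0$ give
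$$\psi_0=\ell-(1-u)-\frac{c(1-u)^2}u,\qquad\psi_1=1-\frac1u+c\Big(\frac1{u^2}-1\Big).$$
Substituting, we find
$$\beta=\frac\nu u+\frac{\psi_0}{(1-u)^2},\qquad\nu\,\frac{(1-u)^2}{u^2}=\psi_1+\frac{2\psi_0}{1-u}.\tag{5}$$
Hence $\nu>0$. The slope of $\psi$ on $[0,u]$ lies between $(1-u)\psi_1$ and $\psi_1$, so
$$u(1-u)\psi_1\le\psi_0\le u\psi_1.\tag{6}$$

(i) Let $\tau_*=(1-u)/u$. By (5) and (6),
$$g(\tau_*)=2(1-u)\beta\ge\frac{2\nu(1-u)(2+u)}{u(1+2u)}\ge\nu\Big(\frac1u+\frac1{4u^2}\Big).$$
The last inequality is equivalent to $10u-16u^2-8u^3\ge1$. This holds at $u=2/15$ and $u=1/4$, hence in between by concavity. Since $F\le1/u$ and $g$ increases, (i) holds for $\tau\ge\tau_*$. On $[0,\tau_*]$ we have $F=\tau$. There the left side is convex, the right side is concave, and (i) holds at both endpoints.

(ii) Suppose $\tau\ge\tau'$. The factors $r$ and $2-rz$ are positive and nondecreasing in $\tau$. Thus $F-F'\ge r(A-A')$ and $H-H'\ge(2-rz)(A-A')$. The left side is then at most $(A-A')^2(\beta-\nu r(2-rz))\le\chi$.

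(iii) Since $r(2-rz)\ge2/u-z/u^2$,
$$\beta A^2-\nu FH\le P(z):=(1-z)^2\Big(\beta-\frac{2\nu}u+\frac{\nu z}{u^2}\Big).$$
By (5), $P$ and $\psi$ have the same tangent line at $u$. The cubic $P$ minus this line equals
$$\nu u^{-2}(z-u)^2(z-2+\beta u^2/\nu).$$
This is nonpositive on $[0,1]$, because (5) gives $\beta u^2\le\nu u+\nu(1-u)/2\le\nu$. Convexity of $\psi$ now gives $\chi\le\psi(z)$. As $\frac{1+\theta\tau}{1+\tau}=\theta(1-\omega z)$, this is the first bound in (iii).

For $\tau\ge1$ the first bound implies the second. For $\tau\le1$ we have $FH=A^2/z\ge A^2$. By (5), (6) and $u\le1/4$,
$$\beta-\nu\le\frac{u(2+u)}{(1-u)^2}\,\psi_1\le\psi_1\le a+\frac{\omega}{1-\omega}=\theta-c.$$
Also $\log\frac{1+\theta\tau}{1+\tau}\le(\theta-1)A$. The left side of (iii) is thus at most $(\theta-c)(A^2+A)\le(\theta-c)\tau$. ∎

The next theorem compares the mixture at one noise level with the oracle at a lower noise level.

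**Theorem 2.** For every GMM, every $t>0$ and all $0<c<1\le\theta$,
$$(1-c)\,t\,\mathrm{mmse}(t)\le2\mathcal I(t)-E\log\det(I+\theta t\Sigma_U)+b(\theta,c)\,k+(\theta-c)\,t\,\sigma_k^2.\tag{7}$$

*Proof.* By scaling, it suffices to treat $t=1$. Assume first that $c=c_\theta$.

Let $Y=x+Z$. A bar denotes conditional expectation given $Y$, and $\tilde V=V-\bar V$. From now on $A,F,H,\chi,g$ denote the matrices obtained by applying these functions to $\Sigma_U$. For symmetric matrices $S,T$ depending on $U$, put $[S,T]=E\operatorname{Tr}(\tilde S\tilde T)$. Let
$$\xi=(I-A)(Y-\mu_U),\qquad m_1=E[x\mid Y,U]=Y-\xi,\qquad\delta=\tilde m_1,\qquad B=E\|\delta\|^2.$$
Then $\mathrm{mmse}(1)=B+E\operatorname{Tr}A$.

*Integration by parts.* The gradient of $\log P(U=j\mid Y)$ is the value of $\delta$ at $U=j$. Suppose that $h$ is affine in $Y$ for each value of $U$, with symmetric Jacobian $T$. Then $\bar h$ has Jacobian $\bar T+E[\tilde h\delta^T\mid Y]$. Gaussian integration by parts given $U$ yields $E\langle S\xi,\tilde h\rangle=E\operatorname{Tr}(S\nabla\tilde h)$, that is,
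$$E\langle S\xi+\bar S\delta,\tilde h\rangle=[S,T].\tag{8}$$
With $h=m_1$ this reads
$$E\langle S\xi,\delta\rangle=[S,A]-E\,\delta^T\bar S\delta.\tag{9}$$
With $S=F$, $h=F\xi$ and $v=\tilde h$, it reads $E\langle v+\bar F\delta,v\rangle=[F,F(I-A)]$. Expand $E\|v+\frac12\bar F\delta-\delta\|^2\ge0$ using these two identities. Since $H=2A-F(I-A)$, the result is
$$B\ge[F,H]-E\,\delta^T\big(\bar F+\tfrac14\bar F^2\big)\delta.\tag{10}$$

*A lower bound on the information about $U$.* For $0<t<1$, let $Y_t=Y+\sqrt{(1-t)/t}\,Z'$ with $Z'$ an independent standard Gaussian vector. Put $m_t=E[x\mid Y_t,U]$ and $C_t=\Sigma_U(I+t\Sigma_U)^{-1}$. The Wiener filter formula gives
$$m_t=m_1-(1-t)C_t\xi+\sqrt{t(1-t)}\,C_tZ'.$$
Applying (4) with and without conditioning on $U$, and then enlarging the conditioning from $Y_t$ to $(Y,Z')$, we get
$$2\mathcal I(U;Y)=\int_0^1E\|m_t-E[m_t\mid Y_t]\|^2dt\ge\int_0^1E\|e_t\|^2dt,$$
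where
$$e_t=m_t-E[m_t\mid Y,Z']=\delta-(1-t)\widetilde{C_t\xi}+\sqrt{t(1-t)}\,\tilde C_tZ'.$$
Let $f_t=\delta+\sqrt{(1-t)/t}\,\tilde AZ'$. By (9), the two terms $[C_t,A]$ in the inner product cancel, and
$$E\langle e_t,f_t\rangle=B+(1-t)E\,\delta^T\bar C_t\delta,\qquad E\|f_t\|^2=B+\frac{1-t}t[A,A].$$
Integrating $\|e_t\|^2\ge2q_t\langle e_t,f_t\rangle-q_t^2\|f_t\|^2$ gives
$$2\mathcal I(U;Y)\ge(a+\nu)B-\beta[A,A]+E\,\delta^T\bar g\,\delta.$$
Apply (10) to the term $\nu B$. By Lemma 1(i) and $\bar F^2\preceq\overline{F^2}$, the resulting quadratic form in $\delta$ is nonnegative. Hence
$$aB\le2\mathcal I(U;Y)+\beta[A,A]-\nu[F,H].\tag{11}$$

*Reduction to eigenvalues.* Let $U'$ be a conditionally independent copy of $U$ given $Y$. Let $(\tau_i,v_i)$ and $(\tau'_l,v'_l)$ be orthonormal eigensystems of $\Sigma_U$ and $\Sigma_{U'}$. Then
$$[F,H]=\tfrac12E\sum_{i,l}\langle v_i,v'_l\rangle^2\big(F(\tau_i)-F(\tau'_l)\big)\big(H(\tau_i)-H(\tau'_l)\big),$$
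and likewise for $[A,A]$. The weights $\langle v_i,v_l'\rangle^2$ form a doubly stochastic matrix. Lemma 1(ii) therefore gives $\beta[A,A]-\nu[F,H]\le E\operatorname{Tr}\chi$. Since $2\mathcal I(U;Y)=2\mathcal I(1)-E\log\det(I+\Sigma_U)$, inequality (11) implies
$$a\,\mathrm{mmse}(1)\le2\mathcal I(1)-E\log\det(I+\theta\Sigma_U)+E\sum_i\Big(\chi(\tau_i)+aA(\tau_i)+\log\frac{1+\theta\tau_i}{1+\tau_i}\Big).$$
Use the first bound of Lemma 1(iii) for the $k$ largest eigenvalues and the second for the rest. This proves (7) for $c=c_\theta$.

*The case $c>c_\theta$.* With $b$ replaced by $1-c+\log\theta\le b$, inequality (7) is affine in $c$. It holds at $c_\theta$. It also holds at $c=1$, because $\mathcal I(U;Y)\ge0$ and $\log\frac{1+\theta\tau}{1+\tau}\le\min\{\log\theta,(\theta-1)\tau\}$. It thus holds in between.

*The case $c<c_\theta$.* By continuity there is $t_1\in(4c,1)$ with $\varphi(\theta/t_1,c/t_1)=0$. Where $\varphi\ge0$, the quantity $b=\log(\theta/c)-1+c/\theta$ depends only on $\theta/c$. The first case, applied at $t_1$ with parameters $(\theta/t_1,c/t_1)$, gives
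$$(t_1-c)\,\mathrm{mmse}(t_1)\le2\mathcal I(t_1)-E\log\det(I+\theta\Sigma_U)+b(\theta,c)k+(\theta-c)\sigma_k^2.$$
Conclude using $\mathrm{mmse}(1)\le\mathrm{mmse}(t_1)$ and $(1-t_1)\mathrm{mmse}(1)\le2\mathcal I(1)-2\mathcal I(t_1)$. ∎

The choice $(\theta,c)=(1,\frac12)$ recovers the bound
$$\mathrm{mmse}(t)\le\sigma_k^2+(k+4\log J)/t,\tag{12}$$
a Bayesian form of the oracle inequality of Leung and Barron [12]. For sensing we also need $\theta>1$, because knowing the label lowers the effective noise level.

#### 2) From Denoising to Sensing

Assume (1) from now on, and write $C_\infty=C_\infty(\kappa,R)$.

**Definition 2.** A GMM with at most $J$ components is *$K$-regular* if, for every $j$,
$$\sigma_{k,j}^2\le1,\qquad\|\mu_j\|^2+\operatorname{Tr}\Sigma_j\le K,\qquad\Sigma_j\preceq(K/M)I.$$

Fix constants $K,\varepsilon,t_0>0$. For $s\in[0,1]$ and $t\ge0$, the observation $\mathcal O_{s,t}$ consists of:

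- the first $\lfloor sM\rfloor$ rows of $\Phi$, and the corresponding entries of $\Phi x+\sqrt\varepsilon\,\xi$, where $\xi$ is now an independent standard Gaussian vector;
- the path $(\sqrt M\,vx+W_v)_{v\le t}$, where $W$ is an independent Brownian motion.

The path is equivalent to observing $x+Z/\sqrt{Mt}$. Let $\imath(s,t)$ be the information density, that is, the log-likelihood ratio between the law of $\mathcal O_{s,t}$ given $x$ and its unconditional law. Put $i_M=\frac2ME\imath$, and let $d_M(s,t)$ be the minimum MSE given $\mathcal O_{s,t}$.

Two facts will be used. First, a log-likelihood ratio $\ell$, evaluated under the law in its numerator, satisfies $Ee^{-\ell}\le1$. Hence
$$E|\ell|\le E\ell+2.\tag{13}$$
The second is a theorem of Reeves [15, Theorem 10 and (6)]. Put $f(p)=\log(1+p/\varepsilon)$. Let $V,V'$ be independent copies of a random vector with $\gamma=E\|V\|^2<\infty$, and let $\phi\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,1)$ be independent of each other and of $V$. Then
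$$0\le f(\gamma)-2\mathcal I\big(V;\langle\phi,V\rangle+\sqrt\varepsilon\,\zeta\mid\phi\big)\le\frac{E\big|\|V\|^2-\gamma\big|}\varepsilon+2\sqrt{\frac{E|\langle V,V'\rangle|}\varepsilon}.\tag{14}$$

The next proof adds one measurement at a time, as in Reeves and Pfister [10]. It uses the adaptive paths of Barbier and Macris [16], in the Hamilton–Jacobi formulation of [17], [18].

**Lemma 2.** Consider a sequence of $K$-regular GMMs such that
$$E|\imath(s,t)-E\imath(s,t)|=o(M)\quad\text{for all rational }(s,t).\tag{15}$$
Then $\limsup d_M(1,t_0)\le(1+\varepsilon)C_\infty$.

*Proof.* By (4), $i_M$ is concave in $t$ with derivative $d_M\in[0,K]$. Let $\Delta_M(s,t)$ be $M$ times the increase of $i_M$ caused by one more row. By (14), $0\le\Delta_M\le f(K)$. Pass to a subsequence that realizes the limit superior and along which $i_M$ converges locally uniformly. The limit $i$ is Lipschitz, nondecreasing, and concave in $t$. Put $d=\partial_t^+i$. Applying (13) to increments of $\imath$ extends (15) to all $(s,t)$.

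*The limit equation.* Fix $s$, and a point $t>0$ where $i(s,\cdot)$ is differentiable. By concavity, $d_M(s,t)\to d(s,t)$. Let $V_t=x-E[x\mid\mathcal O_{s,t}]$. Girsanov's formula gives
$$\imath(s,t+h)-\imath(s,t)=\frac M2\int_t^{t+h}\|V_v\|^2dv+\sqrt M\int_t^{t+h}\langle V_v,dW_v\rangle.$$
The last term is $O(\sqrt M)$ in $L^2$. By (15), $h^{-1}\int_t^{t+h}\|V_v\|^2dv$ concentrates around its mean in $L^1$. For $v\in[t,t+h]$, Cauchy–Schwarz gives
$$E\big|\|V_v\|^2-\|V_t\|^2\big|\le2\sqrt{K\,(d_M(s,t)-d_M(s,t+h))}.$$
Letting $M\to\infty$ and then $h\to0$ shows that $\|V_t\|^2\to d(s,t)$ in $L^1$.

Let $V_t'$ be a conditionally independent copy of $V_t$. The second identity in (4) gives $\int_0^\infty E\langle V_t,V_t'\rangle^2dt\le K/M$. Apply (14) to the conditional law of $V_t$. By bounded convergence, $\Delta_M\to f(d)$ in $L^1_{\rm loc}(ds\,dt)$. Therefore
$$\partial_si=f(\partial_ti)\quad\text{almost everywhere.}\tag{16}$$

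*Solving the equation.* For $v>0$ put
$$L(v)=\varepsilon v-1-\log(\varepsilon v)=\max_{p>-\varepsilon}\,(f(p)-pv).$$
The maximum is attained at $p=1/v-\varepsilon$. Integrating (16) along straight lines gives, first for almost every $t$ and then for all $t\ge0$ by continuity,
$$i(1,t)\le i(0,t+v)+L(v).\tag{17}$$

For the converse, consider $v_*=1/(\varepsilon+d)$. It takes values in $[1/(\varepsilon+K),1/\varepsilon]$ and is nondecreasing in $t$. Mollification gives smooth $v_n\to v_*$ in $L^1_{\rm loc}$ with the same two properties. Solve
$$\partial_sT_n=-v_n(s,T_n),\qquad T_n(1,t)=t.$$
Monotonicity of $v_n$ implies $\partial_tT_n\ge1$ for $s\in[0,1]$. In particular, preimages of null sets under $(s,t)\mapsto(s,T_n)$ are null. For almost every $t$, the chain rule and (16) thus give, for almost every $s$,
$$\frac d{ds}\,i(s,T_n)=f(d)-d\,v_n\ge L(v_n)-O(|v_n-v_*|).$$
Integrate in $s$, and use the convexity of $L$ and the monotonicity of $i$. With $T=T_n(0,t)-t$,
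$$i(1,t)\ge i(0,T)+L(T)-O\Big(\int_0^1|v_n-v_*|(s,T_n)\,ds\Big).$$
Because $\partial_tT_n\ge1$, the average of the error term over $t\in(0,h)$ vanishes as $n\to\infty$. Letting $h\to0$ and using (17), we obtain
$$i(1,0)=\min_{T>0}\,\{i(0,T)+L(T)\}.\tag{18}$$

Fix a minimizer $T$ and put $p=-L'(T)=1/T-\varepsilon$. Minimality gives $\partial_t^+i(0,T)\ge p$. Inequality (17) with $v=T-t$ gives $\partial_t^+i(1,0)\le p$. By concavity,
$$\limsup d_M(1,t_0)\le p\le\liminf d_M(0,T).\tag{19}$$

*Bounding $p$.* Let $e_r(\Sigma)$ be the $r$th elementary symmetric function of the eigenvalues of $\Sigma$. For $\lambda>0$, the Cauchy–Binet formula and $(\varepsilon\lambda)^{M-r}/(M-r)!\le e^{\varepsilon\lambda}$ give
$$E\det(I+\Phi\Sigma\Phi^T/\varepsilon)=\sum_{r\le M}\frac{M!\,e_r(\Sigma)}{(M-r)!\,\varepsilon^r}\le\frac{M!\,e^{\varepsilon\lambda}}{(\varepsilon\lambda)^M}\det(I+\lambda\Sigma).$$
Take $\lambda=\theta MT$ and put $\Omega=\frac1ME\log\det(I+\lambda\Sigma_U)$. Conditioning on $U$ lowers the information by at most $\log J$. Jensen's inequality and Stirling's formula therefore yield
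$$i(0,T)+L(T)=i(1,0)\le2R+L(\theta T)+\Omega+o(1).$$
Theorem 2 at $t=MT$, together with (19), yields
$$(1-c)Tp\le i(0,T)-\Omega+\kappa\,b(\theta,c)+(\theta-c)T+o(1).$$
Add these two inequalities and use $Tp=1-\varepsilon T$:
$$1-c+\log\theta-\kappa\,b(\theta,c)-2R\le(\theta-c)(1+\varepsilon)T.$$
This holds for all $0<c<1\le\theta$, so $p\le1/T\le(1+\varepsilon)C_\infty$. ∎

Condition (15) can fail for a general mixture. It can be restored by splitting the components into a few classes.

**Lemma 3.** For every sequence of $K$-regular GMMs, there are functions $S$ of the label, taking at most $M$ values, such that
$$\limsup E\|x-E[x\mid\mathcal O_{1,t_0},S]\|^2\le(1+\varepsilon)C_\infty.$$

*Proof.* We first show that $E\operatorname{Var}(\imath(s,t)\mid U)=O(M)$ for fixed $(s,t)$. Restrict $\Phi$ and $\xi$ to the observed rows, and write $x=\mu_U+\Sigma_U^{1/2}G$ with $G$ standard Gaussian. Then $-\imath=\log\int e^{\mathcal H}\,dP(x')$, where $P$ is the prior and
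$$2\mathcal H=\|\xi\|^2-\|\xi'\|^2+\|Z\|^2-\|Z+\sqrt{Mt}\,(x-x')\|^2,\qquad\xi'=\xi+\Phi(x-x')/\sqrt\varepsilon.$$
The gradient of $-\imath$ is the posterior average of $\nabla\mathcal H$. The blocks of $\nabla\mathcal H$ with respect to $\xi,Z,\Phi,G$ are
$$\xi-\xi',\quad-\sqrt{Mt}\,(x-x'),\quad-\frac{\xi'(x-x')^T}{\sqrt\varepsilon},\quad-\Sigma_U^{1/2}\Big(\frac{\Phi^T\xi'}{\sqrt\varepsilon}+\sqrt{Mt}\,Z+Mt(x-x')\Big).$$
When $x'$ is drawn from the posterior, $(x',\xi')$ has the same law as $(x,\xi)$. Regularity gives $E\|x\|^4=O(1)$ and $\|\Sigma_U\|_{\rm op}\le K/M$. It also gives $E\|\Phi\Sigma_U^{1/2}\|_{\rm op}^4=O(1)$, by Gaussian concentration and Chevet's bound
$$E\|\Phi\Sigma^{1/2}\|_{\rm op}\le\sqrt{\operatorname{Tr}\Sigma}+\sqrt{M\|\Sigma\|_{\rm op}}.$$
Each block therefore has mean square $O(M)$. The Gaussian Poincaré inequality proves the claim.

By convexity of relative entropy, $0\le E[\imath(s,t)\mid U]\le2KM(t+1/\varepsilon)$. Enumerate the rational points, and let $\imath_l$ be the information density at the $l$th one. Define
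$$S=\Big(\big\lfloor\tfrac nME[\imath_l\mid U]\big\rfloor\Big)_{l\le n},$$
where $n\to\infty$ so slowly that $S$ takes at most $M$ values. Then $E|\imath_l-E[\imath_l\mid S]|=o(M)$ for each $l$.

Let $\imath_l^S$ be the information density of the GMM conditioned on $S$. The difference $\imath_l-\imath_l^S$ is a log-likelihood ratio with mean at most $\log M$. By (13), it is $O(\log M)$ in $L^1$. Hence the function of $S$
$$D=\sum_l2^{-l}\min\Big\{1,\ \tfrac1ME\big[\,|\imath_l^S-E[\imath_l^S\mid S]|\ \big|\ S\big]\Big\}$$
has mean tending to zero.

The classes with $D>\sqrt{ED}$ have total probability $o(1)$, and each has minimum MSE at most $K$. Among the other classes, choose for each $M$ one with the largest minimum MSE. The chosen conditional GMMs are $K$-regular and satisfy (15), so Lemma 2 applies. ∎

#### 3) From Side Information to Instance Optimality

**Lemma 4.** Fix $t_0,B>0$. Consider GMMs with at most $J$ components and with $\sigma_{k,j}^2\le1$ for all $j$. From $\Phi$, $\Phi x$ and $Y=x+Z/\sqrt{2t_0M}$, a randomized procedure can produce a list $\mathcal L$ of at most $M$ vectors such that, uniformly over these GMMs,
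$$E\min\{B,\operatorname{dist}(x,\mathcal L)^2\}\le C_\infty+o(1).$$

*Proof.* Add to $Y$, and subtract from it, an independent Gaussian vector with the same covariance as its noise. This gives two observations $Y_1,Y_2$ with independent noises of variance $1/(t_0M)$.

Given $Y_1$, the vector $x-E[x\mid Y_1]$ follows a GMM with covariances $\Sigma_j(I+t_0M\Sigma_j)^{-1}$. These have operator norm at most $1/(t_0M)$, trace at most $1+1/t_0$, and $k$-term error at most $1$. The mean squared norm of its component means is at most $\mathrm{mmse}(t_0M)$, which is $O(1)$ by (12). For large $K$, discarding labels of total expected probability $O(1/K)$ therefore leaves a $K$-regular GMM.

Apply Lemma 3 to that GMM. Its conclusion is uniform over $K$-regular GMMs, since it holds for every sequence of them. An observation equivalent to $\mathcal O_{1,t_0}$ is obtained from $Y_2$ and by adding noise to $\Phi x$. List the conditional means of $x$ for the possible values of $S$. The expectation in the statement is then at most $(1+\varepsilon)C_\infty+O(B/K)+o(1)$. Let $K\to\infty$ and $\varepsilon\to0$ sufficiently slowly. ∎

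**Theorem 3.** Under (1), $\limsup C(M,k,J)\le C_\infty(\kappa,R)$.

*Proof.* Fix $0<\eta<(1-\kappa)/2$. Put $n=\lfloor\eta M\rfloor$ and $M'=M-2n$, and split $\Phi$ into blocks $\Phi_1,\Phi_2,\Phi_3$ with $M',n,n$ rows. The second block will simulate the side information of Lemma 4. The third will select from the list.

*A first estimate.* Let $x_0$ be the decoder of Theorem 1 based on $\Phi_1$, and put $h=x-x_0$. Since $E[\operatorname{dist}(x,V_U)^4\mid U]\le3\sigma_{k,U}^4$, for large $M$ we have
$$E[\|h\|^4\mid U]\le C_0\,\sigma_{k,U}^4,\tag{20}$$
where $C_0$ depends only on $\kappa,R,\eta$. The vector $r=\Phi_2h$ is known to the decoder. Write $\|r\|^2=nQ\|h\|^2$, where $nQ\sim\chi^2_n$ is independent of $(U,x,\Phi_1)$.

*The list.* Group the labels with $\sigma_{k,j}>0$ according to the integer $l$ for which $(1+\eta)^{l-1}<\sigma_{k,j}^2\le(1+\eta)^l$. For each nonempty group put $\lambda_l=(1+\eta)^l/(2t_0M')$ and
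$$Y_l=x_0+\frac{\Phi_2^Tr}n+\Big(\lambda_l-\frac{\|r\|^2}{n^2}\Big)_+^{1/2}Z.$$
This is the debiasing step of message passing algorithms [19], with fresh rows and added noise. Apply Lemma 4, after rescaling, to the GMM conditioned on group $l$, with input $(\Phi_1,\Phi_1x,Y_l)$. Call the output $\mathcal L_l$.

Retain the groups for which $(1+\eta)^l$ is within a factor $M$ of $\|r\|^2/n$. Let $\mathcal L$ consist of $x_0$ and the retained lists. For large $M$ it has at most $M^2$ elements.

*Accuracy of the list.* Condition on $U$ being in group $l$, and rescale so that $(1+\eta)^l=1$. Given $(U,x,\Phi_1,r)$, and provided $\|r\|^2<n^2\lambda_l$,
$$Y_l\sim\mathcal N\Big(x+(Q-1)h,\ \lambda_lI-\frac Qnhh^T\Big).$$
This law differs from $\mathcal N(x,\lambda_lI)$ only in the direction of $h$. Their total variation distance is
$$O\Big(\frac{|Q-1|\,\|h\|}{\sqrt{\lambda_l}}+\frac{Q\|h\|^2}{n\lambda_l}\Big).$$
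The same bound holds trivially when $\|r\|^2\ge n^2\lambda_l$. By (20), its mean is $O(\sqrt{t_0})$ for $t_0\le1$, with a constant depending only on $\kappa,R,\eta$. Lemma 4 thus gives
$$E\min\{B,\operatorname{dist}(x,\mathcal L_l)^2\}\le C_\eta+O(B\sqrt{t_0})+o(1),\qquad C_\eta=C_\infty\Big(\frac\kappa{1-2\eta},\frac R{1-2\eta}\Big).$$

The probability that $\|h\|^2>\eta$ and $l$ is not retained is at most
$$P(Q\|h\|^2>M)+P\big(Q<1/(\eta M)\big)=o(1).$$
Since $x_0\in\mathcal L$ and $E(\|h\|^2-B)_+\le C_0/B$,
$$E\operatorname{dist}(x,\mathcal L)^2\le C_\eta+\eta+C_0/B+O(B\sqrt{t_0})+o(1).$$
Choose $B$ large and then $t_0$ small, so that the right side is at most $C_\eta+2\eta+o(1)$. All these bounds are uniform in the group and in the GMM. Labels with $\sigma_{k,j}=0$ have $x_0=x$ by (20). Summing over the groups gives
$$E\operatorname{dist}(x,\mathcal L)^2\le(1+\eta)(C_\eta+2\eta+o(1))\,\sigma_k^2.$$

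*Selection.* Output the $v\in\mathcal L$ that minimizes $\|\Phi_3x-\Phi_3v\|$. Given $x$ and $\mathcal L$, we have $\|\Phi_3(x-v)\|^2=nQ_v\|x-v\|^2$ with $nQ_v\sim\chi_n^2$. If $v_*$ is the element nearest to $x$, the squared error is at most $\operatorname{dist}(x,\mathcal L)^2\,Q_{v_*}\max_vQ_v^{-1}$. With $p=\lfloor\sqrt n\rfloor$, Hölder's inequality gives
$$E\,Q_{v_*}\max_vQ_v^{-1}\le\sqrt{1+2/n}\ M^{2/p}\,\frac n{n-2p}\to1.$$
Hence $\limsup C(M,k,J)\le(1+\eta)(C_\eta+2\eta)$. By (2), $1/C_\infty$ is a supremum of affine functions of $(\kappa,R)$, so it is lower semicontinuous. Letting $\eta\to0$ finishes the proof. ∎

The lists, classes and simulated noise are only devices of the proof. The bound is achieved by the conditional mean (3).

## III. Limits of Model Selection from Compressed Measurements

This section shows that Theorem 3 cannot be improved. The extremal mixtures have two kinds of principal directions. Some are shared by all components, and each of the others belongs to a single component.

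### A. Shared Principal Directions

The following lemma sends some variances to infinity, as is done for a single covariance in [20], [4].

**Lemma 5.** For $0\le k_0\le k\le M-2$,
$$C(M,k,J)\ge\frac{M-1}{M-k_0-1}\,C(M-k_0,k-k_0,J).$$

*Proof.* Let $x_2$ follow a GMM, let $x_1\sim\mathcal N(0,\lambda I_{k_0})$ be independent of it, and put $x=(x_1,x_2)$. The $k$-term error of $x$ is at most the $(k-k_0)$-term error of $x_2$.

Split the columns of $\Phi$ accordingly as $(\Phi_1,\Phi_2)$. Let the rows of $P$ be an orthonormal basis of the orthogonal complement of the range of $\Phi_1$, and let $G=\Phi_1^+\Phi_2$. Given $\Phi_1$, the matrix $P\Phi_2$ is standard Gaussian with $M-k_0$ rows, and it is independent of $G$.

Observing $\Phi x$ is equivalent to observing $P\Phi_2x_2$ and $x_1+Gx_2$. The error of the conditional mean in $x_1$ is thus $-G$ times its error in $x_2$. For fixed $\Phi$ and $\lambda\to\infty$, the second observation becomes independent of $x_2$ in total variation. The error in $x_2$ then converges in $L^2$ to the error $e$ based on $P\Phi_2x_2$ alone. By Fatou's lemma, the limiting MSE is at least
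$$E\|e\|^2+E\|Ge\|^2=\big(1+E\operatorname{Tr}(\Phi_1^T\Phi_1)^{-1}\big)E\|e\|^2=\Big(1+\frac{k_0}{M-k_0-1}\Big)E\|e\|^2.\qquad∎$$

### B. Orthogonal Gaussians

Orthogonality is found in [1] to make two Gaussians easier to tell apart. With exponentially many components it yields the worst case, because a wrong component carries no information about the signal. The proof below uses the change of measure from the strong converse for channel coding [21]. Channel coding arguments were used for sparse recovery in [9].

**Theorem 4.** Under (1), $\liminf C(M,k,J)\ge C_\infty(\kappa,R)$.

*Proof.* White Gaussian signals of large dimension show that $C(m,0,J)\ge1$. Lemma 5 with $k_0=k$ then gives the lower bound $1/(1-\kappa)$, which settles $R=0$. Let $R>0$, and fix $s$ with $1/C_\infty<s<1-\kappa$. It suffices to prove the lower bound $1/s$.

*The mixture.* Suppose first that $\kappa>0$. Let $\kappa_1\in(0,\kappa]$, to be chosen below, and take integers $k_1\le k$ with $k_1/M\to\kappa_1$. Put
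$$m=M-k+k_1,\qquad\alpha=1-\kappa+\kappa_1=\lim m/M,\qquad p=\alpha-s>\kappa_1.$$
Take $J$ equally likely centered Gaussians supported on mutually orthogonal subspaces. Each has $k_1$ eigenvalues $p/k_1$ and $M^2$ eigenvalues $s/M^2$. Then $\sigma_{k_1}^2\le s$ and $E\|x\|^2=\alpha$. Sense this mixture with $m$ rows.

*The likelihood ratio.* We use the Marchenko–Pastur log-determinant formula [22]. If $G$ is an $m\times k_1$ standard Gaussian matrix, $k_1/m\to\gamma>0$ and $\lambda>0$, then in probability
$$\frac1m\log\det\Big(I+\frac\lambda mGG^T\Big)\to\min_{v>0}\,\{\gamma\log(1+\lambda v)+v-1-\log v\}.$$
Here $\Phi\Sigma_U\Phi^T=\frac p{k_1}GG^T+sW$, with $\|W-I\|_{\rm op}\to0$ in probability. Let $q$ be the density of $\mathcal N(0,\alpha I_m)$. The quadratic forms $y^T(\Phi\Sigma_U\Phi^T)^{-1}y$ and $\|y\|^2/\alpha$ are both $m+o(M)$ in probability. Substituting $v=\theta s/\alpha$, we obtain, in probability,
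$$\frac2M\log\frac{p_U(y)}{q(y)}\to\Lambda(\kappa_1):=\max_{\theta>0}\Big\{\alpha(1+\log\theta)-\theta s-\kappa_1\log\Big(1+\frac{\theta p}{\kappa_1}\Big)\Big\}.\tag{21}$$

*The choice of $\kappa_1$.* We claim that $\Lambda(\kappa_1)<2R$ for some $\kappa_1\in(0,\kappa]$. With $\tau=p/\kappa_1>1$, insert into (21) the identity
$$\log(1+\theta\tau)=\min_{c>0}\{c\tau+\log(\theta/c)-1+c/\theta\}.$$
The optimal $c=1/(\tau+1/\theta)$ is below $1$. The optimal $\theta$ in (21) is at least $1$, since the objective is concave in $\log\theta$ and increasing at $\theta=1$. Therefore
$$\Lambda(\kappa_1)=\sup_{0<c<1\le\theta}\big\{(1-\kappa)(1-c+\log\theta)-(\theta-c)s-\kappa_1\varphi(\theta,c)\big\}.$$
Use this formula to define $\Lambda(0)$ as well. The expression in braces is affine in $\kappa_1$. Since $s<1-\kappa$, it is concave in $(\log\theta,\log c)$. Sion's minimax theorem [23] gives
$$\min_{0\le\kappa_1\le\kappa}\Lambda(\kappa_1)=\sup_{0<c<1\le\theta}\big\{1-c+\log\theta-\kappa\,b(\theta,c)-(\theta-c)s\big\}.$$
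The function $1/C_\infty(\kappa,\cdot)$ is finite and convex, hence continuous on $(0,\infty)$. So $s\ge1/C_\infty(\kappa,R')$ for some $R'<R$. By (2), the last supremum is at most $2R'$. As $\Lambda$ is convex and finite on $(0,\kappa]$, the inequality $\Lambda<2R$ holds at some strictly positive $\kappa_1$. This proves the claim.

*Failure of model selection.* Choose $R''$ with $\Lambda(\kappa_1)<2R''<2R$, and let $w_j$ be the posterior weights in (3). Since they sum to one,
$$E\big[w_U\mathbf 1\{p_U(y)\le e^{MR''}q(y)\}\big]\le\frac{e^{MR''}}J\,E_\Phi\int q(y)\sum_jw_j(y)\,dy=\frac{e^{MR''}}J\to0.$$
By (21), the indicator equals one with probability tending to one. Hence $Ew_U\to0$. The vectors $\hat x_j$ are mutually orthogonal, so
$$E\|\hat x\|^2=E\sum_jw_j^2\|\hat x_j\|^2=E\,w_U\|\hat x_U\|^2\le\big(Ew_U\cdot E\|x\|^4\big)^{1/2}\to0.$$
The MSE therefore tends to $\alpha$, and $\liminf C(m,k_1,J)\ge\alpha/s$. Lemma 5 with $k_0=k-k_1$ multiplies this by $1/\alpha$, which gives $1/s$.

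*The case $\kappa=0$.* Take $k_1=0$, $m=M$ and $\alpha=1$. In place of the large eigenvalues, give the components means of squared norm $1-s$, orthogonal to each other and to the ranges of all the covariances. The limit in (21) becomes $\log(1/s)$. This is below $2R$, because $s>1/C_\infty=e^{-2R}$. The preceding paragraph then shows that the MSE tends to $1$, while $\sigma_k^2\le s$. ∎

### C. The Optimal Constant and Arbitrary Sensing Matrices

Theorems 3 and 4 combine into the main result.

**Theorem 5.** Under (1),
$$C(M,k,J)\longrightarrow C_\infty(\kappa,R),$$
with $C_\infty$ given by (2).

Moreover, Gaussian matrices are optimal in the following sense. Fix $M,k,J$ and $C<C(M,k,J)$. For all large $N$ and every deterministic or random $M\times N$ matrix $\Psi$ independent of the signal, there is a GMM with at most $J$ components for which every decoder based on $(\Psi,\Psi x)$ has MSE greater than $C\sigma_k^2$.

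*Proof.* Only the second part remains. Take a GMM whose minimum MSE with a Gaussian matrix exceeds $C\sigma_k^2$. Embed it in $\mathbb R^N$ and rotate it by a uniformly random orthogonal matrix $O$, which does not change $\sigma_k^2$.

We may assume that $\Psi$ has rank $M$, since enlarging its row space can only help the decoder. The minimum MSE depends only on the row space of $\Psi O$. That space is uniformly distributed, as it is for a Gaussian matrix. The minimum MSE thus exceeds $C\sigma_k^2$ on average over $O$, and hence for some fixed $O$. ∎

## IV. Conclusion

Instance optimality in expectation holds for arbitrary Gaussian mixtures, whether or not the component can be identified from the measurements, and (2) gives the exact limit of its best constant. When $\log J=o(M)$, this is the single-Gaussian value $1/(1-\kappa)$. When $k=o(M)$, it is $e^{2R}$. In general, not knowing the component multiplies the worst-case constant by $J^{2/(M-k)}$, times a factor that is asymptotically between $1$ and $1.23$. The finite-size bound of Theorem 1 has the same form.

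Three questions are not settled here: the exact value of $C(M,k,J)$ at finite size for $J\ge2$, the sharp constant for Bernoulli matrices, and the gain available when the sensing matrix is designed for a given mixture.
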